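# An exact penalty global optimization approach whose iterates converge at the optimal worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact penalty algorithm of Lucidi and Rinaldi guarantees that every accumulation point of its iterates is a global minimizer. We define an algorithm of the same type whose whole sequence converges to a global minimizer. It requires compact sets, a continuous objective, approximate global solutions of the penalty subproblems, and a map that restores feasibility near the feasible set. Suppose that the thresholds of the algorithm are random and that the subproblem solver is a fixed rule. Then the probability that some iterate from the $k$-th on lies farther than $t$ from the limit is at most $96\,\omega(4\delta^k)/t$, in any dimension and any norm. Here $\delta^k$ is the subproblem tolerance, and $\omega(\gamma)$ is $\gamma$ plus the largest distance of a feasible $\gamma$-optimal point from the solution set. In an oracle model, for $\ell_p$ norms and dimension at least two, we prove that this bound has the best possible worst-case order and that no deterministic algorithm has a uniform rate in terms of $\omega$. Under an exactness condition, the penalty parameters are reduced finitely many times. We apply the results to mixed-integer problems.

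**Keywords** Mixed-integer programming · Global optimization · Exact penalty functions · Rate of convergence

## 1 Introduction

A mixed-integer problem can be turned into a continuous one by dropping the integrality constraints and penalizing their violation. The idea goes back to Raghavachari [15] and was extended to nonlinear problems in [11,13]. Since a suitable penalty parameter is not known in advance, Lucidi and Rinaldi [14] proposed the EXP Algorithm. It computes $\delta^k$-global minimizers of the penalty function and compares them with nearby feasible points to decide when the parameter should be reduced. Under a Hölder condition on the objective and a matching growth condition on the penalty, the parameter changes finitely often and every accumulation point is a global minimizer [14, Lemma 2 and Theorem 2].

Related results are available for general constraints [7], for discretized optimal control problems [10, Proposition 3.6], and for augmented Lagrangian and primal-dual penalty methods [3,8]. For the primal iterates, these results also describe accumulation points. The EXP sequence itself need not converge: if a constant is minimized over $\{0,1\}$, the iterates may alternate between $0$ and $1$. Convergence of whole sequences has been proved for nonconvex Lagrangian methods under the Kurdyka–Łojasiewicz property, but the limit is then a critical point [4]. A limit can also be selected by a vanishing regularization term, provided that this term has a unique minimizer on the solution set [1]. The main question we address is therefore how fast a single global minimizer can be approached.

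In this work, we show that, in probability, the iterates can approach one global minimizer as fast as approximate solutions are guaranteed to approach the solution set, up to absolute constants. We assume compactness and continuity, and we use the two tools of [14], namely a global solver for the subproblems and a way of computing nearby feasible points. No convexity, growth condition or uniqueness of the solution is needed, and the algorithm does not know the modulus $\omega$ that governs its rate. We also prove a worst-case lower bound of the same order in dimension at least two. To our knowledge, both bounds are new. Finite updating of the penalty is retained under a condition which, after a rescaling of the penalty term, follows from the hypotheses of [14]. The price is a number of subproblems per iteration that is logarithmic in $1/\delta^k$.

Some ingredients come from online algorithms. Random radii on geometric scales are standard there [2], and a hierarchy of centers in which a change restarts all finer levels is used for nested convex sets in [6]. For convex sets, the Steiner point gives a selection that is Lipschitz in the Hausdorff distance, with a constant that grows with the dimension (see [5]). Our sets are not convex. The device that handles them is a randomly timed handover between two consecutive reference points.

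Section 2 contains the assumptions. In Sect. 3 we describe the algorithm model and prove the main theorem. Section 4 deals with mixed-integer problems, and Sect. 5 with the lower bound.

## 2 A general penalty framework

Let $\|\cdot\|$ be any norm on $\mathbb R^n$. We consider the problem

$$\min_{x\in W} f(x) \tag{1}$$

and, for $\varepsilon>0$ and a set $X\supseteq W$, the penalized problem

$$\min_{x\in X}\ f(x)+\varphi(x,\varepsilon). \tag{2}$$

The following two assumptions are in force in Sect. 3.

**Assumption 1** The sets $W\subseteq X\subset\mathbb R^n$ are nonempty and compact. The function $f:X\to\mathbb R$ is bounded below and is continuous at every point of $W$.

**Assumption 2** The real-valued penalty term $\varphi$ and a *restoration map* $\pi$, defined on a subset of $X$ with values in $W$, satisfy the following conditions:

(i) $\varphi\ge0$, and $\varphi(\cdot,\varepsilon)=0$ on $W$;

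(ii) for every $\eta>0$, $\ \inf\{\varphi(x,\varepsilon): x\in X,\ \operatorname{dist}(x,W)\ge\eta\}\to+\infty$ as $\varepsilon\to0$;

(iii) $\pi(x)$ is defined for all $x\in X$ close enough to $W$, and $\|x-\pi(x)\|\to0$ as $\operatorname{dist}(x,W)\to0$.

A nearest-point map always satisfies (iii). The next assumption is used only to prove finite updating.

**Assumption 3** There exist $\bar\varepsilon,\bar\eta>0$ such that, if $\varepsilon\le\bar\varepsilon$, $x\in X$ and $\operatorname{dist}(x,W)<\bar\eta$, then $\pi(x)$ is defined and

$$f(x)+\varphi(x,\varepsilon)\ge f(\pi(x))+2\|x-\pi(x)\|. \tag{3}$$

We write $f^*$ and $S$ for the optimal value and the solution set of Problem (1). We set $d(x)=\operatorname{dist}(x,S)$ and

$$\omega(\gamma)=\gamma+\max\{d(x):\ x\in W,\ f(x)\le f^*+\gamma\},\qquad\gamma>0. \tag{4}$$

The maximum in (4) is the usual measure of conditioning in the theory of well-posed problems [9]. The function $\omega$ is nondecreasing. Since $W$ is compact and $f$ is continuous on $W$, we have $\omega(\gamma)\to0$ as $\gamma\to0$.

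The hypotheses of the following proposition are implied by Assumptions 1 and 2 of [14].

**Proposition 1** *Let $W\subseteq X$ be nonempty compact sets, and let $\alpha,L,\hat L>0$. Suppose that $f$ is bounded on $X$ and that $|f(x)-f(y)|\le L\|x-y\|^\alpha$ on an open set containing $W$. Let $\varphi_0(\cdot,\varepsilon)$ be equal to a constant $m(\varepsilon)$ on $W$. Suppose that the points $z\in W$ have neighborhoods $V(z)$ such that:*

(a) *for all small $\varepsilon$, all $z\in W$ and all $x\in V(z)\cap(X\setminus W)$, we have $\varphi_0(x,\varepsilon)-m(\varepsilon)\ge\hat L\|x-z\|^\alpha$;*

(b) *$\varphi_0(\cdot,\varepsilon)-m(\varepsilon)\to+\infty$ uniformly on $X\setminus\bigcup_{z\in W}V(z)$ as $\varepsilon\to0$.*

*Put $\beta=\min\{\alpha,1\}$. Then Assumptions 1–3 hold with a nearest-point map $\pi$ and*

$$\varphi(x,\varepsilon)=\varepsilon^{-1}\max\{\varphi_0(x,\varepsilon)-m(\varepsilon),0\}^{\beta/\alpha}.$$

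*Proof* Since $X$ is bounded, (a) and (b) give $\varphi_0(x,\varepsilon)-m(\varepsilon)\ge\hat L\operatorname{dist}(x,W)^\alpha$ on $X$ for all small $\varepsilon$. Hence

$$\varphi(x,\varepsilon)\ge\varepsilon^{-1}\hat L^{\beta/\alpha}\operatorname{dist}(x,W)^\beta,$$

and Assumptions 1 and 2 follow. If $x$ is close enough to $W$, then

$$f(\pi(x))-f(x)+2\|x-\pi(x)\|\le(L+2)\operatorname{dist}(x,W)^\beta .$$

The last two inequalities give (3) for small $\varepsilon$. □

## 3 An exact penalty algorithm model with convergent iterates

In this section, we introduce the EXP-S (EXact Penalty with Selection) Algorithm. Fix $D>0$ with $D\ge\operatorname{diam}X$, and put $r_j=2^{-j}D$. The algorithm works on levels $j=1,2,\dots$. Level $j$ is *active* at iteration $k$ if $r_j\ge4\delta^k$, and $J_k$ denotes the number of active levels.

The algorithm keeps penalty parameters $\varepsilon_0\ge\varepsilon_1\ge\cdots$, which take finitely many distinct values at any time. They are changed only by the following procedure, where $k$ is the current iteration.

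> **Procedure PEN$(\psi,j)$**
>
> **Step P1.** Let $Q=f+\varphi(\cdot,\varepsilon_j)+\psi$. Compute $x\in X$ such that
> $$Q(x)\le Q(x')+\delta^k\qquad\forall\,x'\in X. \tag{5}$$
>
> **Step P2.** If $z=\pi(x)$ is defined and
> $$f(z)+\psi(z)+\|x-z\|\le Q(x)+\delta^k, \tag{6}$$
> then return $z$.
>
> Else set $\varepsilon_j=\sigma\varepsilon_j$, set $\varepsilon_i=\min\{\varepsilon_i,\varepsilon_j\}$ for all $i>j$, and go to Step P1.

This procedure adapts Steps 1 and 2 of the EXP Algorithm. We use it to ask whether a ball contains a solution. The value $U$ below is computed at the beginning of each iteration.

> **Procedure TEST$(c,\rho,j)$**
>
> Let $\psi(x)=\max\{\|x-c\|-\rho,0\}$ and $z=\mathrm{PEN}(\psi,j)$.
>
> If $f(z)+\psi(z)\le U+2\delta^k$, the test *succeeds* with *witness* $z$. Else it *fails*.

> **EXP-S Algorithm**
>
> **Data.** $k=0$; $\varepsilon_j=\hat\varepsilon>0$ for all $j\ge0$; $\sigma\in(0,1)$; a positive nonincreasing sequence $\delta^k\to0$; thresholds $\xi_j\in[0,r_j]$ for $j\ge1$.
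>
> **Step 1.** Set $w_0=\mathrm{PEN}(0,0)$ and $U=f(w_0)$.
>
> **Step 2.** For $j=1,\dots,J_k$, perform (a) and (b).
>
> **(a)** If level $j$ is active for the first time, or if $j>1$ and $c_{j-1}$ differs from its value at iteration $k-1$, *restart* the level: make $a_j$ undefined and set $b_j=w_j=w_{j-1}$.
>
> Else run $\mathrm{TEST}(b_j,r_j,j-1)$. If it succeeds, let $w_j$ be its witness. If it fails, *replace* $b_j$: set $a_j=b_j$ and then $b_j=w_j=w_{j-1}$.
>
> **(b)** If $a_j$ is defined and both $\mathrm{TEST}(b_j,\xi_j,j)$ and $\mathrm{TEST}(a_j,r_j+\xi_j,j)$ succeed, set $c_j=a_j$ and let $w_j$ be the witness of the second test.
>
> Else set $c_j=b_j$.
>
> **Step 3.** Set $z^k=w_{J_k}$ and $k=k+1$, and go to Step 1.

The point $b_j$ is a reference point, which is replaced once it is known to be farther than $r_j$ from $S$. Moving to the new reference point at once could cause a jump of order $r_j$ in response to very little new information. The *center* $c_j$ may therefore stay at the previous reference point $a_j$, and the threshold $\xi_j$ decides when it moves. The penalty parameters are kept separate so that $\xi_j$ has no influence on the pair $(a_j,b_j)$.

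Iteration $k$ calls PEN at most $1+3J_k$ times, and $J_k\le\max\{0,\log_2(D/(4\delta^k))\}$. Every added term $\psi$ is convex and 1-Lipschitz, and satisfies $0\le\psi\le D$ on $X$. We put

$$h_k=\omega(4\delta^k),$$

so that $\{h_k\}$ is nonincreasing and tends to zero. We first show that the algorithm is well defined.

**Lemma 1** *Every call of* PEN *terminates. At iteration $k$, the returned point $z=\pi(x)$ satisfies*

$$f(z)+\psi(z)+\|x-z\|\le\min_W\,(f+\psi)+2\delta^k. \tag{7}$$

*If Assumption 3 holds, there is $\varepsilon^*>0$, independent of the call and of the thresholds, such that (6) holds whenever $\varepsilon_j\le\varepsilon^*$.*

*Proof* Since $\varphi$ vanishes on $W$, (5) gives $Q(x)\le\min_W(f+\psi)+\delta^k$. Together with (6), this proves (7). It also gives

$$\varphi(x,\varepsilon_j)\le f^*+D+\delta^0-\inf_X f .$$

By Assumption 2(ii), for every $\eta>0$ there is therefore $\varepsilon(\eta)>0$, independent of the call, such that $\operatorname{dist}(x,W)<\eta$ whenever $\varepsilon_j\le\varepsilon(\eta)$.

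As $\psi$ is 1-Lipschitz, (6) is implied by

$$f(z)+2\|x-z\|\le f(x)+\varphi(x,\varepsilon_j)+\delta^k. \tag{8}$$

The set $W$ is compact and $f$ is continuous at its points. By Assumption 2(iii), it follows that $f(\pi(x))-f(x)+2\|x-\pi(x)\|\to0$ as $\operatorname{dist}(x,W)\to0$. Hence (8) holds after finitely many reductions of $\varepsilon_j$. Under Assumption 3, it holds whenever $\varepsilon_j\le\varepsilon^*=\min\{\bar\varepsilon,\varepsilon(\bar\eta)\}$. □

The next lemma shows that a test can err in only one direction, and only within a margin $h_k$.

**Lemma 2** *The following statements hold at iteration $k$.*

(i) *If $z$ is $w_0$ or a witness, then $z\in W$, $f(z)\le f^*+4\delta^k$ and $d(z)\le h_k-4\delta^k$. A witness of* TEST$(c,\rho,j)$ *also satisfies $\|z-c\|\le\rho+4\delta^k$.*

(ii) TEST$(c,\rho,j)$ *succeeds if $d(c)\le\rho$, and fails if $d(c)>\rho+h_k$.*

*Proof* By (7), we have $f^*\le U\le f^*+2\delta^k$. A witness therefore satisfies $f(z)+\psi(z)\le f^*+4\delta^k$. Since $f(z)\ge f^*$ and $\psi(z)\ge0$, statement (i) follows from (4).

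If $d(c)\le\rho$, then $\min_W(f+\psi)=f^*\le U$, and the test succeeds by (7). Conversely, if the test succeeds, (i) gives $d(c)\le\|z-c\|+d(z)\le\rho+h_k$. □

Each point $w_j$ of iteration $k$ is either $w_0$ or a witness found in that iteration. Thus Lemma 2(i) applies to all these points, and in particular to $z^k$.

**Lemma 3** *At the end of iteration $k$, we have $\|z^k-c_j\|\le6r_j$ for $1\le j\le J_k$.*

*Proof* After Step 2(b) at level $j$, either $w_j=c_j$ or $w_j$ is the witness of a test with center $c_j$ and radius at most $2r_j$. Since $4\delta^k\le r_j$ on an active level,

$$\|w_j-c_j\|\le3r_j. \tag{9}$$

Let $j<J_k$. The point $c_{j+1}$ is the value taken by $w_j$ at the latest restart of level $j+1$ or at some later iteration. The center $c_j$ has not changed since that restart. Applying (9) at the iteration in question, we obtain $\|c_{j+1}-c_j\|\le3r_j$. As $z^k=w_{J_k}$, summation gives $\|z^k-c_j\|\le3\sum_{i\ge j}r_i=6r_j$. □

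We now show that a center rarely moves once $h_k$ is smaller than its scale. We write $a_j^l,b_j^l,c_j^l$ for the values at the end of iteration $l$.

**Lemma 4** *Let $h_k<r_j$, and suppose that level $j$ is not restarted at any iteration $l>k$. Then:*

(i) *the sequence $\{c_j^l\}_{l\ge k}$ is eventually constant;*

(ii) *there is a set $E\subset\mathbb R$ of Lebesgue measure at most $2h_k$ such that $c_j^l=c_j^k$ for all $l\ge k$ whenever $\xi_j\notin E$. The set $E$ is determined by $S$, $r_j$, $h_k$ and the sequence $\{(a_j^l,b_j^l)\}_{l\ge k}$.*

*Proof* Level $j$ is active at iteration $k$, because $4\delta^k\le h_k<r_j$. Write $h=h_k$, $r=r_j$, $\xi=\xi_j$ and $(a,b)=(a_j^k,b_j^k)$. At iteration $k$, the point $b$ was either set equal to $w_{j-1}$ or passed the test of radius $r$. In both cases, Lemma 2 gives

$$d(b)\le r+h. \tag{10}$$

We distinguish two cases.

*Case (1): $b$ is not replaced after iteration $k$.* If $a$ is undefined, then $c_j^l=b$ for all $l\ge k$, and we take $E=\emptyset$. Otherwise, put

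$$s=\max\{d(b),\ d(a)-r\}.$$

If $\xi\ge s$, both tests of Step 2(b) succeed at every iteration $l\ge k$, so $c_j^l=a$. If $\xi<s-h_l$, at least one of them fails at iteration $l$, so $c_j^l=b$. Since $h_l\le h$ and $h_l\to0$, this proves (i), and it proves (ii) with $E=[s-h,s)$.

*Case (2): $b$ is replaced by a point $b'$ at an iteration $l'>k$.* The test of radius $r$ at $b$ has failed, so $d(b)>r$. By Lemma 2(i), we have $d(b')\le h<r$, so $b'$ is never replaced. Case (1), applied from iteration $l'$ on, proves (i).

Let $E=[0,h)\cup[r-h,r]$, and suppose that $\xi\notin E$.

- For $k\le l<l'$, we have $d(b)>r>\xi+h$. Hence TEST$(b,\xi,j)$ fails if it is run, and $c_j^l=b$.
- For $l\ge l'$, the pair is $(b,b')$. We have $d(b')\le h\le\xi$ and, by (10), $d(b)\le r+\xi$. Both tests of Step 2(b) succeed, and again $c_j^l=b$.

This proves (ii). □

We say that the solver is a *fixed rule* if the point chosen in Step P1 is a Borel function of the data of the subproblem, namely $\psi$, $\varepsilon_j$ and $\delta^k$, and if $\pi$ is Borel. The rule may select any point satisfying (5). We are now ready for the main result.

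**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\{z^k\}$ be produced by the EXP-S Algorithm.*

(i) *For every choice of the thresholds, $z^k\in W$, $f(z^k)\le f^*+4\delta^k$, and $\{z^k\}$ converges to a global minimizer $x^*$ of Problem (1). The subproblem solution $x^k$ from which $z^k$ was restored satisfies $\|x^k-z^k\|\le2\delta^k$, so $\{x^k\}$ also converges to $x^*$.*

(ii) *Suppose that the $\xi_j$ are independent and uniformly distributed on $[0,r_j]$, and that the solver is a fixed rule. Then, for all $k\ge0$ and $t>0$,*

$$\mathbb P\Big(\sup_{l\ge k}\|z^l-x^*\|>t\Big)\le\frac{96\,\omega(4\delta^k)}{t}. \tag{11}$$

(iii) *If Assumption 3 holds, then only finitely many reductions are performed in Step P2 during the whole run, and all penalty parameters stay at or above $\min\{\hat\varepsilon,\sigma\varepsilon^*\}$.*

*Proof* (i) Level 1 is restarted only once. If $c_{j-1}$ is eventually constant, level $j$ is restarted finitely many times. By Lemma 4(i) and induction, every center $c_j$ is eventually constant. By Lemma 3, for each $j$ we then have $\|z^l-z^{l'}\|\le12r_j$ for all large $l$ and $l'$. Hence $\{z^k\}$ converges to some $x^*\in W$. Lemma 2(i) gives the bound on $f(z^k)$, and continuity gives $f(x^*)=f^*$. Finally, $\|x^k-z^k\|\le2\delta^k$ follows from (7).

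(ii) We first identify what is independent of $\xi_j$. Consider the following operations, over all iterations:

- Step 1;
- Step 2(a) at the levels $1,\dots,j$;
- Step 2(b) at the levels $1,\dots,j-1$.

These operations read only $\xi_1,\dots,\xi_{j-1}$, the parameters $\varepsilon_0,\dots,\varepsilon_{j-1}$, and quantities that they have themselves computed. All other operations call PEN with an index at least $j$, so they leave $\varepsilon_0,\dots,\varepsilon_{j-1}$ unchanged. The solver is a fixed rule. By induction on the order of execution, the sequences $\{c_{j-1}^l\}_l$ (for $j>1$) and $\{(a_j^l,b_j^l)\}_l$ are therefore functions of $\xi_1,\dots,\xi_{j-1}$ alone.

Put $h=h_k$. We may assume that $96h<t<D$, since otherwise (11) is trivial. Let $J$ be the least positive integer with $12r_J\le t$. Then

$$r_J>t/24>h,$$

so the levels $1,\dots,J$ are active at iteration $k$. For $1\le j\le J$, let $A_j$ be the event that $c_j^l=c_j^k$ for all $l\ge k$, and let $A_0$ be the sure event.

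The event $A_{j-1}$ is determined by $\xi_1,\dots,\xi_{j-1}$. On this event, level $j$ is not restarted after iteration $k$, and the set $E$ of Lemma 4 is also determined by $\xi_1,\dots,\xi_{j-1}$. Conditioning on these thresholds, we obtain

$$\mathbb P(A_{j-1}\setminus A_j)\le\frac{2h}{r_j}.$$

Consequently,

$$1-\mathbb P(A_J)\le\sum_{j=1}^J\frac{2h}{r_j}\le\frac{4h}{r_J}\le\frac{96h}{t}.$$

On $A_J$, Lemma 3 places all the points $z^l$ with $l\ge k$, and hence also $x^*$, within distance $6r_J$ of $c_J^k$. Thus $\|z^l-x^*\|\le12r_J\le t$ for all $l\ge k$, which proves (11).

(iii) By Lemma 1, Step P2 is never triggered to reduce a parameter $\varepsilon_j\le\varepsilon^*$. This gives the lower bound, so only finitely many values $\sigma^p\hat\varepsilon$ occur. Once a call with index $j$ has reduced $\varepsilon_j$ to a given value, all $\varepsilon_i$ with $i\ge j$ remain at or below that value. Any later reduction to the same value must come from a call with a smaller index. Each value is therefore produced by finitely many reductions. □

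The tail bound gives rates in expectation and with probability one.

**Corollary 1** *Under the hypotheses of Theorem 1(ii), the following statements hold.*

(i) *If $96h_k\le D$, then*

$$\mathbb E\sup_{l\ge k}\|z^l-x^*\|\le96h_k\Big(1+\log\frac{D}{96h_k}\Big).$$

(ii) *For every $\nu>1$, almost surely $\|z^k-x^*\|=O\big(h_k\log^\nu(1/h_k)\big)$.*

*Proof* For (i), integrate $\min\{1,96h_k/t\}$ over $t\in(0,D)$.

For (ii), let $k(p)$ be the first index $k$ with $h_k\le2^{-p}$. By (11), the probability that $\sup_{l\ge k(p)}\|z^l-x^*\|>2^{-p}p^\nu$ is at most $96p^{-\nu}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $p$. If $2^{-p-1}<h_k\le2^{-p}$, then $k\ge k(p)$ and $2^{-p}p^\nu\le2h_k(\log_2(1/h_k))^\nu$. □

For example, suppose that $d(x)\le C_0(f(x)-f^*)^\theta$ on $W$ for some $\theta\in(0,1]$. Then $\|z^k-x^*\|=O((\delta^k)^\theta)$ in probability. The solutions need not be isolated, and the algorithm uses neither $C_0$ nor $\theta$.

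## 4 An exact penalty algorithm for mixed-integer problems

We now turn to the problem

$$\min f(x),\qquad x\in C,\qquad x_i\in\mathbb Z\quad(i\in I), \tag{12}$$

where $C\subset\prod_i[l_i,u_i]$ is compact and $I\subseteq\{1,\dots,n\}$. We assume that the feasible set $W$ is nonempty, and we take $X=C$ and the maximum norm.

For $i\in I$, let $t_i(x)\in[0,1]$ be the distance from $x_i$ to $\mathbb Z\cap[l_i,u_i]$. We consider the penalty terms

$$\varphi(x,\varepsilon)=\sum_{i\in I}g_\varepsilon(t_i(x)),\qquad g_\varepsilon(t)=\log\Big(1+\frac t\varepsilon\Big)\quad\text{or}\quad g_\varepsilon(t)=\frac{(t+\varepsilon)^p-\varepsilon^p}{\varepsilon}, \tag{13}$$

with $0<p<1$. Up to additive constants, these are the terms (24) and (25) of [14].

To define $\pi(x)$, we round $x_I$ to a nearest integer vector $y$ and take a point nearest to $x$ in the slice

$$C_y=\{z\in C:\ z_I=y\}.$$

Ties are broken lexicographically. If $C_y$ is empty, $\pi(x)$ is undefined. When $C$ is convex, finding a nearest point of $C_y$ is a convex problem.

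**Proposition 2** *Let $f$ be continuous on $C$, and let $\varphi$ and $\pi$ be as above. Then:*

(i) *Assumptions 1 and 2 hold;*

(ii) *Assumption 3 holds if $f$ is Lipschitz on $C$ and either $C$ is a polytope or $I=\{1,\dots,n\}$.*

*Proof* Let $R(x)=\sum_{i\in I}t_i(x)$. Each $g_\varepsilon$ is concave and vanishes at zero, so

$$\varphi(x,\varepsilon)\ge g_\varepsilon(1)R(x),$$

and $g_\varepsilon(1)\to+\infty$ as $\varepsilon\to0$. The function $R$ is continuous, and its zeros in $C$ are the points of $W$. Assumption 2(i) and (ii) follow by compactness.

If $\operatorname{dist}(x,W)<1/2$, every point of $W$ nearest to $x$ has integer part $y$. Hence $\pi(x)$ is a nearest point of $W$, and $R(x)=\|x_I-y\|_1$. This proves (i).

By Hoffman's theorem [12], the distance from a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. If $C$ is a polytope, we apply this to the finitely many nonempty slices. We obtain a constant $H$ such that $\|x-\pi(x)\|\le HR(x)$ for all $x\in C$ with $\operatorname{dist}(x,W)<1/2$. If all variables are integer, the same inequality holds with $H=1$. Thus (3) holds as soon as $g_\varepsilon(1)\ge(L+2)H$, where $L$ is a Lipschitz constant of $f$. □

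**Remark 1** Rounding alone is not a valid restoration map, as was noticed for a knapsack constraint in [10]. In fact, Corollary 1 of [14] requires an additional hypothesis on the rounded points. Take $f(x)=-x$, $C=[0,0.9]$ and a binary variable $x$. Use the penalty $\log(\min\{x,1-x\}+\varepsilon)$ with $\varepsilon=0.1$. The penalized objective is concave, and its minimizer over $C$ is $0.9$. Its value there exceeds its value at the rounded point $1$ by $0.1+\log2$. With $\alpha=\beta=1$, test (37) of [14] is never satisfied, and the iterates can remain at the infeasible point $0.9$.

**Remark 2** Finite updating does not hold for every convex $C$. Let

$$C=\{x\in\mathbb R^2:\ (x_1-1)^2+x_2^2\le1,\ x_1\le1/2\},\qquad I=\{1\},\qquad f(x)=-x_2.$$

Then $W=\{0\}$ and $f^*=0$. On the upper boundary of $C$ we have $f(x)\le-\sqrt{x_1}$, whereas $\varphi(x,\varepsilon)\le g_\varepsilon'(0)x_1$. The value of Problem (2) is therefore negative for every $\varepsilon$. By (5) and (6), the parameter $\varepsilon_0$ is reduced infinitely often. Parts (i) and (ii) of Theorem 1 still apply.

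Combining Theorem 1 with Proposition 2, we obtain the following result.

**Corollary 2** *Let Problem (12) be feasible, with $C$ compact and $f$ continuous on $C$. Apply the EXP-S Algorithm with the above $\varphi$ and $\pi$.*

(i) *The iterates are feasible and converge to a global minimizer $x^*$. In particular, $z_I^k=x_I^*$ for all large $k$.*

(ii) *With independent uniform thresholds and a solver that is a fixed rule, (11) holds. Moreover, $z^l_I=x^*_I$ for all $l\ge k$ with probability at least $1-96\,\omega(4\delta^k)$.*

(iii) *If $f$ is Lipschitz on $C$, and either $C$ is a polytope or all variables are integer, the penalty parameters are reduced finitely many times.*

The second claim in (ii) follows by letting $t$ increase to $1$ in (11).

## 5 A lower bound on the rate of convergence

In this section, we show that the order of (11) cannot be improved, even by algorithms that solve many more subproblems to a much higher accuracy. Let $n\ge2$ and $X=W=[0,1]^n$, and let $\|\cdot\|$ be an $\ell_p$ norm with $1\le p\le\infty$.

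A *solver* for $f$ is a Borel rule which, given a continuous function $\psi$ on $X$ and a number $\delta>0$, returns $x\in X$ with

$$f(x)+\psi(x)<\min_X\,(f+\psi)+\delta. \tag{14}$$

Returning the lexicographically smallest exact minimizer is one such rule.

An *algorithm* may call the solver with any $\psi$ and $\delta$, and may evaluate $f$ exactly at any point. Its queries and outputs are measurable functions of a random seed and of the earlier answers. We call it *convergent* if, for every $f\in C^\infty(\mathbb R^n)$ and every solver, it almost surely outputs a sequence $\{z^k\}$ converging to a global minimizer $x^*$, with finitely many queries before each output.

Fix a positive nonincreasing sequence $\gamma^k\to0$. Let $\Psi(h,t)\ge0$ be nondecreasing in $h$. A convergent algorithm has *error bound* $\Psi$ if

$$\mathbb P(\|z^k-x^*\|>t)\le\Psi(\omega(\gamma^k),t) \tag{15}$$

for all smooth $f$, all solvers, all $k$ and all $t>0$. The randomized EXP-S Algorithm, with $\varphi=0$ and $\pi$ the identity, has error bound $\Psi(h,t)=96h/t$ for $\gamma^k=4\delta^k$.

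We first show that the solution set can be reduced without the algorithm noticing in time.

**Lemma 5** *Consider a convergent algorithm, a smooth function $f$ and a solver for $f$. Let $V_1,\dots,V_q$ be disjoint nonempty open subsets of $\mathbb R^n$ contained in the solution set of $f$. Let $k\ge0$ and $\kappa,\Delta>0$. Then there are a smooth function $\tilde f$ and a solver for $\tilde f$ such that:*

(i) *$f-\Delta\le\tilde f\le f$;*

(ii) *the solution set of $\tilde f$ consists of $q$ closed Euclidean balls of positive radius, one in each $V_i$;*

(iii) *the two runs with the same seed have the same outputs $z^0,\dots,z^k$ with probability at least $1-\kappa$.*

*Proof* In the run on $f$, let $Y$ be the random finite set of points at which $f$ is evaluated before $z^k$ is output. A random variable has at most countably many atoms, so only countably many points belong to $Y$ with positive probability. Choose $v_i\in V_i$ outside this countable set. For small $r>0$, the closed Euclidean balls of radius $2r$ about the $v_i$ lie in the respective $V_i$. With probability at least $1-\kappa/2$, they all miss $Y$.

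Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ exactly on the concentric closed balls of radius $r$, and equal to $0$ outside the balls of radius $2r$. For $0<\lambda\le\Delta$, the function $\tilde f=f-\lambda\chi$ satisfies (i) and (ii).

The new solver returns the answer of the old one whenever that answer satisfies (14) for $\tilde f$. Otherwise it returns the lexicographically smallest exact minimizer. An old answer is retained if its slack in (14) exceeds $\lambda$. Finitely many answers are given before $z^k$, each with positive slack. For small $\lambda$, all these slacks therefore exceed $\lambda$ with probability at least $1-\kappa/2$.

Outside the two exceptional events, the runs agree query by query. This proves (iii). □

The next lemma uses two parallel rows of solutions, one of which is removed gradually. The limit must then either jump to the other row or be pushed a long way along its own.

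**Lemma 6** *If a convergent algorithm has error bound $\Psi$, then for every $w\in(0,1/2]$ and every integer $N\ge1/w$,*

$$N\,\Psi\Big(\frac2N,\frac w4\Big)+\Psi\Big(2w,\frac18\Big)\ge\frac14. \tag{16}$$

*Proof* Put $h=1/N\le w$ and fix $\kappa>0$. For $s\in\{0,1\}$ and $m\in\{0,\dots,N\}$, define the *site*

$$V_{s,m}=\{x\in(0,1)^n:\ \|x-(mh,sw,0,\dots,0)\|<h/4\}.$$

The sites are open, nonempty and disjoint. We call $s$ the *row* of $V_{s,m}$. We construct functions $f_0,\dots,f_N$, each with a solver, and run the algorithm on all of them with the same seed. Let $S_i$, $\omega_i$, $z_i^k$ and $x_i^*$ be the solution set, the modulus (4), the outputs and the limit for $f_i$.

Applying Lemma 5 to the zero function, we obtain $f_0$ such that $S_0$ consists of one ball in each site. With probability at least $1/4$, the limit $x_0^*$ lies in one particular half of one particular row. After reversing the index $m$ if necessary, there is thus a row $s$ such that the event

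$$G=\{x_0^*\in V_{s,m}\text{ for some }m\le N/2\}$$

has probability at least $1/4$.

Given $f_i$ with $i<N$, choose $k_i$, larger than the previously chosen indices, so that

$$\omega_i(2\gamma^{k_i})\le h/2,\qquad\mathbb P\big(\|z_i^{k_i}-x_i^*\|>w/8\big)\le\kappa. \tag{17}$$

Apply Lemma 5 with $k=k_i$ and $\Delta=\gamma^{k_i}/N$ to the interiors of the balls of $S_i$, omitting the ball in $V_{s,i}$. This defines $f_{i+1}$. In particular, the only site of row $s$ that meets $S_N$ is $V_{s,N}$.

Let $i<i'\le N$ and $\gamma=\gamma^{k_i}$. Since $f_i-\gamma\le f_{i'}\le f_i$, every $\gamma$-optimal point of $f_{i'}$ is $2\gamma$-optimal for $f_i$. By (17),

$$\omega_{i'}(\gamma^{k_i})\le\frac h2+\max_{x\in S_i}\operatorname{dist}(x,S_{i'}).$$

For $i'=i+1$, the maximum is at most $3h/2$, because the site next to the omitted one still meets $S_{i+1}$. For $i=0$ and $i'=N$, it is at most $w+h/2$, because every site of the other row meets $S_N$. Hence

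$$\omega_{i+1}(\gamma^{k_i})\le2h,\qquad\omega_N(\gamma^{k_0})\le2w. \tag{18}$$

Points in different rows are at distance at least $w-h/2\ge w/2$. With probability at least $1-2\kappa$, we have $z_{i+1}^{k_i}=z_i^{k_i}$ and this point is within $w/8$ of $x_i^*$. If, in addition, $x_i^*$ and $x_{i+1}^*$ lie in different rows, then $\|z_{i+1}^{k_i}-x_{i+1}^*\|>w/4$. By (15) and (18),

$$\mathbb P(x_i^*\text{ and }x_{i+1}^*\text{ lie in different rows})\le2\kappa+\Psi(2h,w/4). \tag{19}$$

Similarly, with probability at least $1-(N+1)\kappa$, we have $z_N^{k_0}=z_0^{k_0}$ and this point is within $w/8$ of $x_0^*$. Therefore

$$\mathbb P(\|x_0^*-x_N^*\|\ge1/4)\le(N+1)\kappa+\Psi(2w,1/8). \tag{20}$$

On $G$, either the row changes for some $i$, or $x_N^*\in V_{s,N}$. In the second case, $\|x_0^*-x_N^*\|\ge1/2-h/2\ge1/4$. Adding (19) for $i=0,\dots,N-1$ to (20), we find that the left-hand side of (16) is at least $1/4-(3N+1)\kappa$. Since $\kappa>0$ is arbitrary, (16) follows. □

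**Theorem 2** *Let $n\ge2$, and consider a convergent algorithm in the above model.*

(i) *If it has error bound $\Psi(h,t)=\Phi(h/t)$ with $\Phi$ nondecreasing, then there is $c>0$ such that $\Phi(v)\ge cv$ for all $v\in(0,1]$. If $\Phi(v)=Av$, then $A\ge1/96$.*

(ii) *There is no nondecreasing function $\vartheta$, with $\vartheta(h)\to0$ as $h\to0$, such that*

$$\|z^k-x^*\|\le\vartheta(\omega(\gamma^k))$$

*holds with probability one for all smooth $f$, all solvers and all $k$. In particular, no deterministic algorithm has such a rate.*

*Proof* (i) The first claim is clear if $\Phi$ has a positive limit at zero. Otherwise, fix $w\in(0,1/2]$ with $\Phi(16w)\le1/8$. For $v\in(0,1]$, let $N=\lceil8/(wv)\rceil$, so that $1/w\le N\le16/(wv)$. By (16),

$$\Phi(v)\ge\Phi\Big(\frac8{Nw}\Big)\ge\frac1{8N}\ge\frac{wv}{128}.$$

If $\Phi(v)=Av$, then (16) with $w=1/2$ reads $24A\ge1/4$.

(ii) Such a function would give the error bound $\Psi(h,t)$ equal to $1$ if $\vartheta(h)>t$ and to $0$ otherwise. Choose $w\in(0,1/2]$ with $\vartheta(2w)\le1/8$, and then $N\ge1/w$ with $\vartheta(2/N)\le w/4$. The left-hand side of (16) is then zero, which is a contradiction. □

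Thus the tail bound (11) is optimal up to an absolute constant among bounds that depend on $\omega/t$, and randomization is necessary for any uniform rate in terms of $\omega$. These are worst-case statements about the accuracy of the iterates, and they do not concern the cost of solving the subproblems. We do not know whether the logarithmic factors in Corollary 1 can be removed.

## References

1. Attouch, H.: Viscosity solutions of minimization problems. SIAM J. Optim. **6**, 769–806 (1996)
2. Bartal, Y.: Probabilistic approximation of metric spaces and its algorithmic applications. In: Proceedings of the 37th Symposium on Foundations of Computer Science, pp. 184–193 (1996)
3. Birgin, E.G., Floudas, C.A., Martínez, J.M.: Global minimization using an augmented Lagrangian method with variable lower-level constraints. Math. Program. **125**, 139–162 (2010)
4. Bolte, J., Sabach, S., Teboulle, M.: Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. Math. Oper. Res. **43**, 1210–1232 (2018)
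5. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. arXiv:1811.00999 (2018)
6. Chasing nested convex bodies optimally. Preprint, arXiv:2612.21049 (2026)
7. Di Pillo, G., Lucidi, S., Rinaldi, F.: An approach to constrained global optimization based on exact penalty functions. J. Glob. Optim. **54**, 251–260 (2012)
8. Dolgopolik, M.V.: A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods. arXiv:2412.14269 (2024)
9. Dontchev, A.L., Zolezzi, T.: Well-Posed Optimization Problems. Lecture Notes in Mathematics, vol. 1543. Springer, Berlin (1993)
10. Garmatter, D., Porcelli, M., Rinaldi, F., Stoll, M.: Improved penalty algorithm for mixed integer PDE constrained optimization problems. arXiv:1907.06462 (2019)
11. Giannessi, F., Niccolucci, F.: Connections between nonlinear and integer programming problems. In: Symposia Mathematica, vol. 19, pp. 161–176. Academic Press, New York (1976)
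12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
13. Lucidi, S., Rinaldi, F.: Exact penalty functions for nonlinear integer programming problems. J. Optim. Theory Appl. **145**, 479–488 (2010)
14. Lucidi, S., Rinaldi, F.: An exact penalty global optimization approach for mixed-integer programming problems. Optim. Lett. **7**, 297–307 (2013)
15. Raghavachari, M.: On connections between zero-one integer programming and concave programming under linear constraints. Oper. Res. **17**, 680–684 (1969)
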